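# Bernoulli Isomorphisms over Nonamenable Groups via Parallel-in-Time Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Over $\mathbb Z$, mixing Markov chains and stationary determinantal processes are isomorphic to Bernoulli shifts. Over nonamenable groups, the standard models have been shown at best to be *factors* of Bernoulli shifts. We prove *isomorphism*. The Ising chain on the free group $\mathbb F_r$ is Bernoulli whenever $(2r-1)\tanh|\beta|<1$. So are finite-range Gibbs measures satisfying Dobrushin's condition, and the wired and free uniform spanning forests of Cayley graphs, over nonamenable groups with no nontrivial finite normal subgroup. Over any nonamenable group, every equivariant determinantal process becomes Bernoulli after multiplication by a Bernoulli shift of arbitrarily small entropy. The proof runs the blockwise Picard sampler of Yao, Zhou, Han, Huang and Sugiyama on the group and describes the record of its iterates in two ways.

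## 1 Introduction

A stationary process is *Bernoulli* if an invertible, equivariant, measurable map recodes it as an i.i.d. process. Mixing Markov chains over $\mathbb Z$ are Bernoulli [FO70], as are determinantal processes over amenable groups [LS03, LT16]. These results rest on Ornstein theory, under which it suffices to exhibit the process as a free factor of an i.i.d. process [OW87].

This fails without amenability. A factor of a Bernoulli shift need not be Bernoulli [Pop06], and neither need a mixing Markov chain over a free group [Bow10b]. Recent work determines when the Ising chain on a tree is a factor of i.i.d. [Lyo17, NSZ22, OAI26b], and shows that the free uniform spanning forest always is one [OAI26a].

The isomorphism problem is much less understood; see the survey [Bow20]. The nontrivial Bernoulli examples we know are algebraic [LiS22]. To our knowledge, the Ising chain on $\mathbb F_r$ had not been shown to be Bernoulli at any $\beta\neq0$. We therefore ask:

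> *Are high-temperature Markov fields and uniform spanning forests over nonamenable groups isomorphic to Bernoulli shifts?*

### 1.1 Our contributions

Write $B(h)$ for the Bernoulli shift with base entropy $h$.

- If the conditional marginals of a process $X$ are stable under errors in the conditioning, then $X\times B(\varepsilon)$ is Bernoulli for every $\varepsilon>0$ (Theorem 4.4).
- If $X$ also has two interchangeable finite patterns, and the group has no nontrivial finite normal subgroup, then $X$ itself is Bernoulli (Theorem 4.5).
- We verify these hypotheses for the models in Table 1 (Section 5).

**Table 1.** Results over nonamenable groups. A dagger means that the group has no nontrivial finite normal subgroup.

| Process | Previously known | This paper |
|---|---|---|
| Ising chain on $\mathbb F_r$, $(2r-1)\tanh\lvert\beta\rvert<1$ | factor of i.i.d. (see [Lyo17]) | Bernoulli |
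| Finite-range Dobrushin Gibbs measures† | factor of i.i.d. | Bernoulli |
| Wired and free spanning forests† | factor of i.i.d. [BLPS01, OAI26a] | Bernoulli |
| Equivariant determinantal $X$ | factor of i.i.d. [OAI26a] | $X\times B(\varepsilon)$ is Bernoulli |

### 1.2 Technical Overview: From Sampling to Isomorphism

Yao et al. [YZH+26] parallelize masked diffusion, which reveals each coordinate once, at a random time. They draw all random seeds in advance, cut time into blocks, and solve each block by Picard iteration. We run this scheme on an infinite group and study its *transcript*, the record of all iterates.

In each round, every site answers a finite-valued question about its own seed, chosen using earlier rounds. The answers are therefore conditionally independent. We show that such a round contributes a Bernoulli direct factor. Hence **the transcript is Bernoulli**.

Each site is revealed only once, so conditioning on the output $X$ merely confines each seed to an interval. The seeds remain independent, and the same argument applies relative to $X$. Hence **the transcript is also the product of $X$ and a Bernoulli shift**.

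The entropy of this last shift is bounded by the entropy of the Picard errors, which short blocks make arbitrarily small. Finally, we split a Bernoulli direct factor off $X$ and use it in place of the auxiliary randomness.

### 1.3 Other Related Work

**Isomorphism theory.** Recoding along copies of $\mathbb Z$ goes back to Stepin [Ste75]. Bowen [Bow12] and Seward [Sew22] used lines determined by a factor to compare Bernoulli shifts with one another. Lemma B.1 follows their method and uses Thouvenot's relative theory [Tho75].

**Sampling and random orders.** Picard iteration with shared randomness also appears in [SBE+23, LY25]. Our seeds are a randomized Rosenblatt transform [Ros52]. Random orders were used to compute the entropy of Gibbs and determinantal measures in [AP18, Més20]. Noisy observations, which we use in Appendix C.2, underlie the factor construction of [NSZ22].

## 2 Preliminaries on Bernoulli Shifts and Masking

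### 2.1 Bernoulli Shifts

Throughout, $\Gamma$ is a countable nonamenable group with identity $e$, and $A$ is a finite alphabet. A *process* is a random $X\in A^\Gamma$ whose law is invariant under $(\gamma x)_g=x_{\gamma^{-1}g}$. We identify a process, or an invariant $\sigma$-algebra, with the associated measure-preserving action. Null sets are ignored, and "free" means essentially free. Nontrivial Bernoulli shifts are free and mixing. We write $H$ for Shannon entropy and $h_2$ for binary entropy.

For a finite set $F\ni e$, call $J\subseteq\Gamma$ a *packing* if the sets $gF$, $g\in J$, are disjoint. We use six known facts.

- **(F1)** Bernoulli shifts over $\Gamma$ with equal base entropy are isomorphic [Sew22]. In particular, $\prod_i B(h_i)\cong B(\sum_i h_i)$ for countable products.
- **(F2)** For every $h>0$, an i.i.d. uniform field in $[0,1]^\Gamma$ is a factor of $B(h)$ [Bow19].
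- **(F3)** A free ergodic action of $\Gamma$ admits a measure-preserving automorphism that moves each point within its orbit and is isomorphic to an irrational rotation. This follows from Dye's theorem; see [Kec10, §3].
- **(F4)** Let $(\Omega,\rho)$ be an ergodic $\mathbb Z$-system of finite entropy. Let $(\xi_n)$ be a jointly stationary finite-valued process whose coordinates are conditionally independent given $\Omega$. Then $(\Omega,\xi)$ is isomorphic, by a map fixing $\Omega$, to the product of $\Omega$ with a finite-valued i.i.d. process of entropy $H(\xi_0\mid\Omega)$. This is a special case of the splitting theorem for relatively very weak Bernoulli extensions [Tho75, Kie84].
- **(F5)** If $\Gamma$ has no nontrivial finite normal subgroup, every nontrivial mixing action is free [TD15].
- **(F6)** Every free action determines, measurably and equivariantly, a partition of $\Gamma$ into $|F|^2$ packings. This is the Borel coloring theorem for bounded-degree graphs [KST99].

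### 2.2 Masks and Switches

Let $x|M$ equal $x$ on $M$ and the mask symbol $*$ elsewhere. Fix finite sets $\Gamma_m\uparrow\Gamma$. For finite $C\subset\Gamma$, the *true denoiser* is
$$\pi_C(x|M)=\lim_m \mathbb P(X_C\in\cdot\mid X=x\text{ on }M\cap\Gamma_m),$$
with a fixed default value where this is undefined. If $M$ is independent of $X$, then $\pi_C(X|M)$ is the conditional law of $X_C$ given $X|M$. *Approximate denoisers* are Borel maps $q_j^C:(A\cup\{*\})^\Gamma\to\mathrm{Prob}(A^C)$, $j\ge1$.

A pattern $u\in A^F$ *occurs at* $g$ if $x_{gf}=u_f$ for all $f\in F$.

**Definition 2.1 (Switch).** A *switch* consists of a finite set $F\ni e$ and distinct patterns $u,v\in A^F$ of positive probability such that, given $X_F\in\{u,v\}$, the pattern $X_F$ is independent of $X_{\Gamma\setminus F}$. Its *bias* is $\theta=\mathbb P(X_F=v\mid X_F\in\{u,v\})$.

Extending $u$ and $v$ by a common finite pattern of positive conditional probability gives another switch. For a packing $J$, let $X^J$ be $X$ with $v$ replaced by $u$ at every $g\in J$ where it occurs.

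## 3 Parallel Sampling on a Group: Algorithm 1

We sample $X^J$ rather than $X$, because Theorem 4.5 needs this generality. To sample $X$ itself no switch is required: take $F=\{e\}$ and $J=\varnothing$, and ignore the coins below.

**Pre-sampled randomness.** Let $Z$ be a Bernoulli shift of finite positive entropy, independent of $X$. By (F2), extract three independent i.i.d. uniform fields from $Z$. Let $J$ be any packing that is an equivariant function of the first. The second supplies clocks $T_g\sim\mathrm{Exp}(1)$. The third supplies coins $R_g\in\{u,v\}$ with $\mathbb P(R_g=v)=\theta$.

**Cells and blocks.** Each $g\in J$ *owns* the cell $gF$, and each $g\notin JF$ owns $\{g\}$. Write this cell as $gC_g$. The cells partition $\Gamma$. Let $M_t$ be the union of the cells whose owners have $T_g<t$. For $\delta>0$, *block* $n$ consists of the owners with $T_g\in I_n=[n\delta,(n+1)\delta)$.

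Let $Y_g$ be the pattern of $X^J$ on the cell of $g$, or a blank if $g$ is not an owner. These values lie in $\Sigma=A^F\cup A\cup\{\text{blank}\}$. Put $N=|\Sigma|$.

To *expand* a value $y$ at an owner $g$, write $R_g$ on its cell if $g\in J$ and $y=u$, and write $y$ otherwise. The operator $m_g$ on distributions moves the mass of $v$ to $u$ if $g\in J$, and is the identity otherwise.

**Picard update.** Order $\Sigma$. For $p\in\mathrm{Prob}(\Sigma)$, cut $[0,1)$ into consecutive intervals of lengths $p(y)$. Let $Q(p,a)$ be the label of the interval containing $a$.

> **Algorithm 1. Blockwise Picard sampling**
>
> **Input:** $Z$, seeds $(U_g)$, width $\delta$, and indices $j(n,k)$.
>
> For $n=0,1,\ldots$:
>
> 1. For each $g$ in block $n$, let $Y_g^0$ be the pattern filled with one fixed letter.
> 2. For $k=1,2,\ldots$:
>    - For $t\in I_n$, form $z^t$ by expanding $Y^\infty$ on $M_{n\delta}$, expanding $Y^{k-1}$ on $M_t\setminus M_{n\delta}$, and masking all other sites.
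>    - For all $g$ in block $n$ in parallel, set $Y_g^k=Q\big(m_g\,q^{C_g}_{j(n,k)}(g^{-1}z^{T_g}),\,U_g\big)$.
> 3. Let $Y_g^\infty$ be the eventual value of $Y_g^k$, or $Y^0_g$ if there is none.

**Coupling with the target.** Let $\widetilde X$ be the expansion of $Y$. For an owner $g$, put
$$p_g=m_g\,\pi_{C_g}\big(g^{-1}(\widetilde X|M_{T_g})\big).$$
Take an i.i.d. uniform field $V$ independent of $(Z,X)$. Let $U_g$ be the point at relative position $V_g$ in the interval that $p_g$ assigns to $Y_g$. Thus $Y_g=Q(p_g,U_g)$. For non-owners, put $U_g=V_g$. We always run Algorithm 1 with these seeds.

## 4 Theoretical Guarantees

### 4.1 Assumptions

Call $(X,M,z)$ *admissible* if it is jointly invariant, $M$ is independent of $X$, and $z$ is masked exactly off $M$. The unmasked values of $z$ may depend on $(X,M)$.

**Assumption 1 (Denoiser accuracy).** For every finite $C$ and every admissible triple,
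$$\lim_{j\to\infty}\mathbb E\big[\|q_j^C(X|M)-\pi_C(X|M)\|_1;\ C\cap M=\varnothing\big]=0.$$

**Assumption 2 (Error sensitivity).** For every finite $C$ there is $L_C<\infty$ such that, for all $j$ and all admissible triples,
$$\mathbb E\big[\|q_j^C(z)-q_j^C(X|M)\|_1;\ C\cap M=\varnothing\big]\le L_C\,\mathbb P\big(z_e\ne(X|M)_e\big).$$

We say that $X$ has *stable denoisers* if some family $(q_j^C)$ satisfies both assumptions. The second is the sensitivity condition of [YZH+26], with Hamming distance replaced by the density of errors. The constants need not be small.

### 4.2 Picard Convergence

The seeds form a product measure both before and after conditioning on the output.

**Lemma 4.1 (Two product structures).** *Given $Z$, the seeds $U_g$ are i.i.d. uniform. Given $(Z,Y)$, they are independent.*

**Theorem 4.2 (Picard convergence).** *Suppose $X$ has stable denoisers. Let $0<\lambda\le1/4$ and $w_n=\mathbb P(T_e\in I_n)$. There are $\delta>0$ and indices $j(n,k)$ such that, for all $n,k\ge0$,*
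$$\mathrm{err}_{n,k}:=\mathbb P(e\text{ is in block }n,\ Y_e^k\ne Y_e)\le w_n\lambda^k.$$
*Moreover, $Y_g^\infty=Y_g$ almost surely for every owner $g$.*

In particular, $Y$ is a factor of $(Z,U)$. Appendix A contains both proofs.

### 4.3 The Isomorphism Type of the Transcript

The next proposition applies to any procedure that examines independent seeds in rounds.

**Proposition 4.3 (Transcripts split).** *In an ergodic action, let $\mathcal G$ be a free factor, and let $U$ be an equivariant field whose coordinates are independent given $\mathcal G$. Let $(\xi^\alpha)$ be finite-valued equivariant fields indexed by a countable well-ordered set. Put $\mathcal G_\alpha=\mathcal G\vee\sigma(\xi^{\alpha'}:\alpha'<\alpha)$. If every $\xi_g^\alpha$ is measurable with respect to $\mathcal G_\alpha\vee\sigma(U_g)$, then*
$$\mathcal G\vee\sigma(\xi^\alpha:\text{all }\alpha)\ \cong\ \mathcal G\times B\Big(\sum_\alpha H(\xi_e^\alpha\mid\mathcal G_\alpha)\Big).$$

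We apply it once for each product structure in Lemma 4.1.

**Theorem 4.4 (Isomorphism with a small auxiliary shift).** *Suppose $X$ has stable denoisers, and let $Z,J$ be as in Section 3. For every $\varepsilon>0$, the system $(Z,X^J)\times B(\varepsilon)$ is isomorphic to a Bernoulli shift of finite base entropy. The same holds for $X\times B(\varepsilon)$.*

A switch lets us remove the auxiliary shift.

**Theorem 4.5 (Bernoulli isomorphism).** *Suppose $\Gamma$ has no nontrivial finite normal subgroup. If $X$ has stable denoisers and a switch, then $X\cong B(h)$ for some $h<\infty$.*

These three statements are proved in Appendix B.

**Remark.** The condition on $\Gamma$ cannot simply be dropped. Given a nontrivial finite normal subgroup, assign one independent fair bit to each coset. This process has stable denoisers and a switch, but is not free.

## 5 Applications

### 5.1 Markov Chains and Gibbs Measures

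Say that $X$ has *summable influences* if there is a nonnegative $c\in\ell^1(\Gamma)$ such that
$$\mathrm{TV}\big(\mathbb P(X_e\in\cdot\mid\sigma),\mathbb P(X_e\in\cdot\mid\sigma')\big)\le\sum_{g:\,\sigma_g\ne\sigma'_g}c_g$$
for all positive-probability patterns $\sigma,\sigma'$ on a common finite subset of $\Gamma\setminus\{e\}$.

**Proposition 5.1.** *Summable influences imply stable denoisers.*

Consider an invariant Markov chain on the Cayley tree of $\mathbb F_r$, $r\ge2$, with strictly positive transition matrices $P_s$ for the $r$ generators $s$. Put
$$\Delta=\max_{s,a,a',b,b'}\log\frac{P_s(a,b)P_s(a',b')}{P_s(a,b')P_s(a',b)},\qquad \tau=\tanh(\Delta/4).$$

**Corollary 5.2 (Markov chains).** *If $(2r-1)\tau<1$, the chain is isomorphic to $B(f)$, where*
$$f=(1-2r)H(X_e)+\sum_sH(X_e,X_s).$$
*Two such chains over $\mathbb F_r$ are isomorphic exactly when their values of $f$ agree.*

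For the Ising chain, $P_s(a,b)\propto\exp(\beta ab)$ on $\{\pm1\}$ and $\tau=\tanh|\beta|$. The corollary thus covers every temperature above the critical one.

**Corollary 5.3 (Gibbs measures).** *Suppose $\Gamma$ has no nontrivial finite normal subgroup. The Gibbs measure of an invariant, real-valued, finite-range potential satisfying Dobrushin's condition is Bernoulli.*

### 5.2 Determinantal Processes and Spanning Forests

Let $S$ be finite, and let $K$ be a positive contraction on $\ell^2(\Gamma\times S)$ commuting with $\Gamma$. Its determinantal process contains each finite set $E$ with probability $\det K_E$. We regard it as a process with alphabet $\{0,1\}^S$.

**Proposition 5.4 (Determinantal processes).** *Every such process $X$ has stable denoisers. Hence $X\times B(\varepsilon)$ is Bernoulli for all $\varepsilon>0$.*

For a finite generating set $S\not\ni e$, our Cayley graph has one edge from $g$ to $gs$ for each $(g,s)\in\Gamma\times S$. Parallel edges are retained.

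**Corollary 5.5 (Spanning forests).** *If $\Gamma$ has no nontrivial finite normal subgroup, the wired and free uniform spanning forests of this graph are Bernoulli.*

The free forest of a tree is deterministic and counts as $B(0)$. Appendix C proves the results of this section.

## 6 Discussion and Conclusion

Keeping all iterates of an absorbing Picard sampler turns a factor construction into an isomorphism theorem. Two questions remain beyond our argument. We do not decide whether the Ising chain is Bernoulli when
$$(2r-1)^{-1}\le\tanh\beta\le(2r-1)^{-1/2},$$
where it is still a factor of i.i.d. [OAI26b]. We also do not remove $B(\varepsilon)$ for determinantal processes without a switch. Our isomorphisms are measurable, and we make no claim that they are finitary.

## Appendix A: Proofs of results in Section 4.2

### A.1 Proof of Lemma 4.1

Call an equivariant field $\Phi(x)$ *silent* if it is unchanged whenever $u$ and $v$ are exchanged at a set of occurrences forming a packing. A constant field is silent.

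**Lemma A.1 (Erased choices).** *Let $\Phi$ be silent, let $Z$ be independent of $X$, and let $J$ be a packing determined by $(Z,\Phi(X))$. Then $(Z,X^J)$ determines $J$. Given $(Z,X^J)$, the patterns of $X$ at those $g\in J$ where $X^J$ shows $u$ are independent, and each equals $v$ with probability $\theta$.*

*Proof.* The first claim holds because $\Phi(X^J)=\Phi(X)$.

Let $O_g$ be the event that $u$ or $v$ occurs at $g$ in $X$. On $O_g$, silence makes $J$ a function of $(Z,X_{\Gamma\setminus gF})$. On $O_g\cap\{g\in J\}$, the same is true of $X^J$ and of the patterns at all other points of $J$. By Definition 2.1, the pattern at $g$ equals $v$ with conditional probability $\theta$ given all these data. This holds for every $g$, proving the second claim. ∎

*Proof of Lemma 4.1.* Apply Lemma A.1 with $\Phi$ constant. It shows that $\widetilde X$ has the law of $X$ and is independent of $(J,T)$. Also $\widetilde X^J=X^J$.

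For an owner $g$, let $\mathcal F_g$ be generated by $Z$ and the pairs $(Y_h,V_h)$ of owners with $T_h<T_g$. Condition on $(J,T)$. Then
$$\sigma(Y_h:h\text{ an earlier owner})\subseteq\sigma(\widetilde X|M_{T_g})\subseteq\mathcal F_g.$$
Since $Y$ is now independent of $(Z,V)$, the conditional laws of $Y_g$ given the two outer $\sigma$-algebras agree. They therefore equal its law given the middle one, which is $p_g$. Consequently,
$$U_g\text{ is uniform given }\mathcal F_g.\tag{1}$$

Seeds of earlier owners are $\mathcal F_g$-measurable. Given $Z$, list any finite set of owners in clock order and apply (1) repeatedly. Their seeds are i.i.d. uniform. The seeds of non-owners are further independent uniforms. This proves the first claim.

Given $(Z,Y)$, every $p_g$ is fixed, so $U_g$ is a function of $V_g$ alone. This proves the second. ∎

### A.2 Proof of Theorem 4.2

Put $L=L_F+L_{\{e\}}$ and choose $\delta$ with $NL|F|\delta\le\lambda/2$. We induct on $n$, and within each block on $k$. Assume that earlier blocks have been recovered exactly. The case $k=0$ is immediate, so let $k\ge1$.

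Changing $p$ to $p'$ moves each of the $N-1$ cut points defining $Q$ by at most $\|p-p'\|_1$. The labels therefore differ on a set of measure at most $N\|p-p'\|_1$. The distributions producing $Y_e$ and $Y_e^k$ are both $\mathcal F_e$-measurable, and $m_e$ does not increase $\ell^1$ distance. By (1),
$$\mathrm{err}_{n,k}\le N\,\mathbb E[G(T_e);\ T_e\in I_n],$$
where, with $j=j(n,k)$ still to be chosen,
$$G(t)=\mathbf 1\{e\text{ is an owner}\}\,\big\|q_j^{C_e}(z^t)-\pi_{C_e}(\widetilde X|M_t)\big\|_1.$$

The seed and iterates of an owner involve only its own cell and earlier cells. Hence $G(t)$ is a function of $t$ and $(J,R,X,V,(T_h\wedge t)_h)$. In particular, it does not depend on $T_e$ on the event $\{T_e\ge t\}$. The clock $T_e$ is exponential and independent of $J,R,X,V$ and the other clocks. Fubini's theorem gives
$$\mathbb E[G(T_e);\ T_e\in I_n]=\int_{I_n}\mathbb E[G(t);\ T_e\ge t]\,dt.\tag{2}$$

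For fixed $t$, the triple $(\widetilde X,M_t,z^t)$ is admissible. If $e$ is an owner and $T_e\ge t$, then $C_e\cap M_t=\varnothing$. The cell containing $e$ is owned by an element of $F^{-1}$, so invariance gives
$$\mathbb P\big(z_e^t\ne(\widetilde X|M_t)_e\big)\le|F|\,\mathrm{err}_{n,k-1}.$$

Apply both assumptions to the two possible shapes of $C_e$. The integrand in (2) is at most $L|F|\,\mathrm{err}_{n,k-1}+\eta_j(t)$, where $0\le\eta_j\le4$ and $\eta_j(t)\to0$ for each $t$. By dominated convergence, choose $j(n,k)$ with $N\int_{I_n}\eta_j\le w_n\lambda^k/2$. Then
$$\mathrm{err}_{n,k}\le\tfrac\lambda2\,\mathrm{err}_{n,k-1}+\tfrac12w_n\lambda^k\le w_n\lambda^k.$$
Borel–Cantelli and invariance show that block $n$ is recovered exactly, completing the induction. ∎

## Appendix B: Proofs of results in Section 4.3

### B.1 Proof of Proposition 4.3

We first treat a single round.

**Lemma B.1 (One round).** *Let $\mathcal G$ be a free ergodic factor, and let $\xi$ be a finite-valued equivariant field whose coordinates are independent given $\mathcal G$. There is an equivariant i.i.d. field $\zeta$, independent of $\mathcal G$, such that*
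$$\mathcal G\vee\sigma(\zeta)=\mathcal G\vee\sigma(\xi),\qquad H(\zeta_e)=H(\xi_e\mid\mathcal G).$$

*Proof.* Realize $\mathcal G$ on a standard space $\Omega$, and let $\kappa(\omega)$ be the conditional law of $\xi_e$. Given $\omega$, the law of $\xi$ is $\bigotimes_g\kappa(g^{-1}\omega)$.

Take the automorphism $\rho$ from (F3). It is ergodic, aperiodic and of entropy zero. By (F4), there are a finite distribution $\nu$ with $H(\nu)=\mathbb E H(\kappa)$ and a measurable family of measure isomorphisms
$$\psi_\omega:\ \bigotimes_{n\in\mathbb Z}\kappa(\rho^n\omega)\longrightarrow\nu^{\mathbb Z},\qquad \psi_{\rho\omega}\circ\mathrm{shift}=\mathrm{shift}\circ\psi_\omega.$$

By freeness, each $g\in\Gamma$ determines a unique sequence $(g_n)_{n\in\mathbb Z}$ with $g_n^{-1}\omega=\rho^n(g^{-1}\omega)$. Its terms are distinct, and the resulting lines partition $\Gamma$. Define
$$\zeta_g=\big[\psi_{g^{-1}\omega}\big((\xi_{g_n})_n\big)\big]_0.$$
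This rule is $\Gamma$-equivariant. By the shift relation, $(\zeta_{g_n})_n=\psi_{g^{-1}\omega}((\xi_{g_n})_n)$.

Given $\omega$, different lines are independent, and each is mapped isomorphically onto $\nu^{\mathbb Z}$. Thus $\zeta$ has conditional law $\nu^\Gamma$, and $(\omega,\zeta)$ determines $\xi$. ∎

*Proof of Proposition 4.3.* We claim that the $U_g$ are independent given each $\mathcal G_\alpha$. If this holds at $\alpha$, then the pairs $(U_g,\xi_g^\alpha)$ are independent given $\mathcal G_\alpha$. Conditioning on all their second components leaves the first components independent, which gives the successor step. At limit indices, martingale convergence preserves conditional independence. The claim follows by transfinite induction.

Each $\mathcal G_\alpha$ is ergodic, and is free because it contains $\mathcal G$. Lemma B.1 therefore replaces $\xi^\alpha$ by an i.i.d. field $\zeta^\alpha$ independent of $\mathcal G_\alpha$. By induction,
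$$\mathcal G_\alpha=\mathcal G\vee\sigma(\zeta^{\alpha'}:\alpha'<\alpha).$$
Hence $\mathcal G$ and the fields $\zeta^\alpha$ are jointly independent and generate the required $\sigma$-algebra. Apply (F1). ∎

### B.2 Proof of Theorem 4.4

Run Algorithm 1 with the parameters of Theorem 4.2. We work in $(Z,U)$, which is Bernoulli by Lemma 4.1 and hence ergodic.

For $k\ge1$, let $\xi_g^{n,k}=Y_g^k$ if $g$ is in block $n$, and let it be blank otherwise. Order the pairs $(n,k)$ lexicographically. Each $\xi_g^{n,k}$ is determined by $Z$, the earlier fields and $U_g$. Let $\mathcal T$ be generated by $Z$ and all these fields. By Theorem 4.2, $Y$ is $\mathcal T$-measurable.

By Lemma 4.1, Proposition 4.3 applies both to $\mathcal G=\sigma(Z,Y)$ and to $\mathcal G=\sigma(Z)$. Therefore
$$(Z,Y)\times B(a)\ \cong\ \mathcal T\ \cong\ Z\times B(b),\tag{3}$$
where $a$ and $b$ are the respective entropy sums.

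Put $\varphi(x)=h_2(x)+x\log N$, which increases on $[0,1/2]$. The variable $\xi_e^{n,k}$ is blank outside the $Z$-measurable event $\{T_e\in I_n\}$. Given this event, it differs from $Y_e$ with probability at most $\lambda^k$. For $k\ge2$, it differs from $\xi_e^{n,k-1}$ with conditional probability at most $2\lambda^{k-1}$. Fano's inequality and $\sum_nw_n=1$ give
$$a\le\sum_{k\ge1}\varphi(\lambda^k),\qquad b\le\log N+\sum_{k\ge1}\varphi(2\lambda^k)<\infty.$$

The first bound tends to zero with $\lambda$. Choose $\lambda$ so that $a\le\varepsilon$, and multiply (3) by $B(\varepsilon-a)$. Since $\sigma(Z,Y)=\sigma(Z,X^J)$, the first assertion follows.

For the second, apply the first with $J=\varnothing$, $Z=B(\varepsilon/2)$, and $\varepsilon/2$ in place of $\varepsilon$. ∎

### B.3 Proof of Theorem 4.5

By Theorem 4.4, $X$ is mixing. We first find information in $X$ that survives switching.

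**Lemma B.2 (A silent field).** *After enlarging the switch, there is a silent field $\Phi$ such that $\Phi(X)$ is not almost surely constant.*

*Proof.* By mixing, for every $m$ there are $m$ disjoint translates of $F$ on which $u$ occurs simultaneously with positive probability. Let $E$ be this event and $W$ the union of the translates. The switch property gives $\mathbb P(E)\le(1-\theta)^m$. Thus $\Phi_g(x)=\mathbf 1\{g^{-1}x\in E\}$ is nonconstant.

The window $gW$ meets $F$ exactly when $g\in D:=FW^{-1}$, and $|D|\le m|F|^2$. Take $m$ so large that
$$m|F|^2(1-\theta)^m\left(\frac1{\mathbb P(X_F=u)}+\frac1{\mathbb P(X_F=v)}\right)<1.$$
The law of $X$ off $F$ is the same given $u$ as given $v$. By a union bound, some pattern $w$ on $DW\setminus F$ of positive conditional probability makes $\Phi$ vanish on $D$, whether $F$ is filled with $u$ or with $v$.

Enlarge the switch by $w$, so that its support is $DW$. Exchange the enlarged patterns on any packing of this support. A window containing a changed site lies within a single translate of $DW$, and its $\Phi$-value is zero before and after. All other windows are unchanged. Hence $\Phi$ is silent. ∎

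*Proof of Theorem 4.5.* Write $(F,u,v)$ for the enlarged switch, and let $O=\{X_F\in\{u,v\}\}$. By (F5), the factor $\Phi(X)$ is free, and hence nonatomic.

Apply (F6) to this factor, and subdivide the resulting packings into finitely many of density less than $\mathbb P(O)$. One of them, $J_0$, satisfies
$$a_0:=h_2(\theta)\,\mathbb P(O,\ e\in J_0)>0,\qquad a_1:=h_2(\theta)\,\mathbb P(O,\ e\notin J_0)>0.$$
Put $\varepsilon=a_0/|F|^2$, and let $Z=B(\varepsilon)$ be independent of $X$. By (F6), the first i.i.d. field extracted from $Z$ determines a packing $J_1$ of density $d\ge|F|^{-2}$.

Lemmas A.1 and B.1 now give three isomorphisms:
$$X\cong X^{J_0}\times B(a_0),\tag{4}$$
$$(Z,X^{J_0\cap J_1})\cong Z\times X^{J_0}\times B((1-d)a_0),\tag{5}$$
$$(Z,X^{J_0\cap J_1})\cong(Z,X^{J_1})\times B(da_1).\tag{6}$$
To check them, note that the bases $X^{J_0}$, $(Z,X^{J_0})$ and $(Z,X^{J_1})$ are ergodic and determine $\Phi(X)$. Each is therefore free and determines the packings involved. The left sides are obtained from these bases by restoring the erased choices on $J_0$, $J_0\setminus J_1$ and $J_1\setminus J_0$, respectively. These choices are conditionally independent by Lemma A.1. Their entropies are as stated because $J_1$ is independent of $X$.

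Since $da_0\ge\varepsilon$, combining (4)–(6) with (F1) yields
$$\begin{aligned}
X&\cong X^{J_0}\times Z\times B((1-d)a_0)\times B(da_0-\varepsilon)\\
&\cong(Z,X^{J_1})\times B(da_1+da_0-\varepsilon).
\end{aligned}$$
The last entropy is positive, so Theorem 4.4 completes the proof. ∎

## Appendix C: Proofs of results in Section 5

### C.1 Proofs for Markov chains and Gibbs measures

*Proof of Proposition 5.1.* Fix $C$ and put $c_g^C=\sum_{h\in C}c_{h^{-1}g}$. Let $d_C$ be Hamming distance with these weights.

Take positive-probability patterns $\sigma,\sigma'$ on a finite set disjoint from $C$, and couple the sites of $C$ one at a time. Until the first disagreement, the two conditionings differ only where $\sigma$ and $\sigma'$ do. The two laws of $X_C$ are therefore within total variation distance $d_C(\sigma,\sigma')$.

To define $q_j^C(z)$, restrict $z$ to its unmasked sites in $\Gamma_j\setminus C$. If this pattern has probability zero, replace it by a $d_C$-nearest pattern of positive probability. Return the conditional law of $X_C$ given the result. Assumption 1 follows from martingale convergence.

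The true pattern almost surely has positive probability, so the replacement at most doubles the distance to it. Thus
$$\|q_j^C(z)-q_j^C(X|M)\|_1\le4\sum_gc_g^C\,\mathbf 1\{z_g\ne(X|M)_g\}.$$
By invariance, Assumption 2 holds with $L_C=4|C|\|c\|_1$. ∎

*Proof of Corollaries 5.2 and 5.3.* We may assume $|A|\ge2$. Both processes are Markov fields of full support. Two patterns on $e$ and its interaction neighborhood that differ only at $e$ therefore form a switch. It remains to check summable influences.

For the chain, root the tree at $e$ and condition on a finite pattern $\sigma$. The law of $X_e$ is proportional to its marginal times the messages from its children. An observed vertex $g$ sends $a\mapsto P(a,\sigma_g)$, where $P$ is the transition matrix from its parent. An unobserved vertex sends $P$ applied to the entrywise product of its children's messages.

Changing $\sigma_g$ changes the message from $g$ by at most $\Delta$ in Hilbert's projective metric. Entrywise multiplication by a fixed positive vector preserves this metric. Each transition matrix contracts it by the factor $\tau$ [Bir57], including the reversed matrices, which have the same cross ratios. An intervening observed vertex removes the change entirely.

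Total variation is at most the projective distance. Changing sites one at a time, we may thus take $c_g=\Delta\tau^{|g|-1}$ for $g\ne e$. This is summable when $(2r-1)\tau<1$, so Theorem 4.5 applies. The displayed quantity $f$ is the chain's $f$-invariant [Bow10b]. It is preserved by isomorphism and equals the base entropy for Bernoulli shifts [Bow10a].

For the Gibbs measure, let $D$ be the Dobrushin interdependence matrix, whose common row sum is less than one. Freezing sites does not increase its entries. Dobrushin's comparison theorem [Geo11, Theorem 8.20] bounds the total variation distance at $e$, under the conditionings $\sigma$ and $\sigma'$, by
$$\sum_h\sum_{n\ge0}(D^n)_{e,h}\sum_{g:\,\sigma_g\ne\sigma'_g}D_{h,g}.$$
Hence $c_g=\sum_{n\ge1}(D^n)_{e,g}$ works and is summable. ∎

### C.2 Proof of Proposition 5.4

**Reweighting.** For a positive diagonal operator $W$ bounded above and away from zero, define
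$$R=W^{1/2}K^{1/2},\qquad G=I-K+R^*R,\qquad K_W=RG^{-1}R^*.$$
We have $G\succeq\min(1,\inf_iW_{ii})I$ and $G\succeq R^*R$, so $K_W$ is a positive contraction.

If $W-I$ has finite support, reweighting $X$ by $\prod_{i\in X}W_{ii}$ gives the determinantal process with kernel $K_W$. Indeed, for diagonal $D$ with $D-I$ finitely supported, its generating function is
$$\frac{\det(I+(DW-I)K)}{\det(I+(W-I)K)}=\det(I+(D-I)K_W).$$

Given $z$, assign weight $j$ to observed ones, $1/j$ to observed zeros, and $1$ to masked coordinates. Let $q_j^C(z)$ be the marginal on $C\times S$ of the process with kernel $K_W$.

**Sensitivity.** Bounded equivariant random operators on $\ell^2(\Gamma\times S)$ form a finite von Neumann algebra with trace
$$\operatorname{tr}D=\sum_{s\in S}\mathbb E\,D_{(e,s),(e,s)}.$$
Define the rank of an operator as the trace of its support projection. Rank is subadditive and does not increase under multiplication.

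Let $W,W'$ come from $z$ and $X|M$, and put $\epsilon=\mathbb P(z_e\ne(X|M)_e)$. Both $R-R'$ and $G-G'$ have rank at most $|S|\epsilon$. So does $G^{-1}-G'^{-1}=G^{-1}(G'-G)G'^{-1}$. Telescoping shows that $E=K_W-K_{W'}$ has rank at most $3|S|\epsilon$.

Since $E$ is self-adjoint and $\|E\|\le1$, we get $\operatorname{tr}|E|\le3|S|\epsilon$. For all coordinates $i,i'$,
$$\mathbb E|E_{i,i'}|\le\tfrac12\,\mathbb E\big(|E|_{i,i}+|E|_{i',i'}\big)\le3|S|\epsilon.$$
Pattern probabilities on $C\times S$ are fixed polynomials in finitely many kernel entries, each of modulus at most one. Assumption 2 follows, with a constant independent of $j$.

**Accuracy.** Obtain $X'$ by flipping each bit of $X$ independently with probability $1/(j+1)$. By Bayes' rule, observing $X'$ on $M\cap\Gamma_m$ reweights $X$ by the weights above, truncated to $\Gamma_m$. As $m\to\infty$, these weights converge strongly and stay bounded above and away from zero. Their kernels therefore converge strongly. By martingale convergence, $q_j^C(X'|M)$ is the conditional law of $X_C$ given $X'|M$.

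Fix $w\in A^C$ and put $p=\pi_C(X|M)(w)$. The noise is independent, so $q_j^C(X'|M)(w)$ is the conditional expectation of $p$ given $X'|M$. It is thus the best $L^2$ approximation to $p$ by a function of $X'|M$. For any $[0,1]$-valued function $p_0$ of finitely many coordinates,
$$\|p-q_j^C(X'|M)(w)\|_2\le\|p-p_0(X'|M)\|_2\xrightarrow[j\to\infty]{}\|p-p_0(X|M)\|_2.$$
The limit can be made arbitrarily small by the choice of $p_0$. Finally, Assumption 2 bounds the expected cost of replacing $X'|M$ by $X|M$ by $L_C|S|/(j+1)$. This proves Assumption 1, and Theorem 4.4 gives the last assertion. ∎

### C.3 Proof of Corollary 5.5

Both forests are weak limits of uniform spanning trees on finite graphs. Both are determinantal, and their kernels are equivariant orthogonal projections onto subspaces containing the gradient of every vertex indicator [BLPS01]. By Proposition 5.4 and Theorem 4.5, it suffices to find a switch. We may find it on any finite edge set, and then enlarge that set to the form $F\times S$.

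Suppose the graph has a cycle. On its edges, let $u$ and $v$ be the patterns obtained by deleting two different single edges. Exchanging them preserves spanning trees in every sufficiently large finite approximation. Hence $\mathbb P(u,w)=\mathbb P(v,w)$ for every finite pattern $w$ on the other edges.

The probability of $u$ is the probability of containing a given path, which is the Gram determinant of that path's projected edge vectors. If it vanished, some nonzero flow supported on the path would be orthogonal to all gradients of vertex indicators. Such a flow would have zero divergence, which is impossible on a path. Thus $u,v$ form a switch.

Otherwise the graph is a regular tree of degree at least four, and the free forest is deterministic. For the wired forest, consider the edges at the vertex $e$. Let $u$ and $v$ be two patterns that each contain exactly one of these edges. Reattaching a leaf preserves spanning trees, so again $\mathbb P(u,w)=\mathbb P(v,w)$.

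To see that these patterns have positive probability, use Wilson's algorithm rooted at infinity [BLPS01], starting with the neighbors of $e$. With positive probability, all their walks avoid $e$. The walk from $e$ then attaches it as a leaf to a uniformly chosen neighbor. Thus $u,v$ form a switch in this case too. ∎
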